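# Limits of the adaptive cluster expansion at weak correlations: exact orders, a conditional lower bound, and the construction rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive cluster expansion of Cocco and Monasson subtracts a reference entropy from the Ising entropy and sums the large contributions of clusters of spins. We study how small these contributions can be made, at fixed cluster size $K$ and weak correlations. For a uniform rational frequency $p\ne1/2$ and $K\ge4$, the mean-field reference leaves terms of order exactly $\lceil3K/2\rceil$, rather than the proposed $2K-1$. Under the Exponential Time Hypothesis, an analytic polynomial-time reference that reaches this order for all large $K$ can exceed it only finitely often. For even $K$, its leading noise variance is at least $1-K^{-K/2}e^{O(K)}$ times the mean-field one. We then consider distant sites whose correlations decay exponentially in a generic finite metric. For all but finitely many $p$, the decay rate of a cluster-entropy with mean-field reference is the length of the shortest 3-edge-connected network on the cluster. In this regime the algorithm misses no cluster above threshold. Its construction rule can be tightened from two selected sub-clusters to three, but not to four.

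## I. Introduction

The inverse Ising problem asks for the fields and couplings that reproduce given one- and two-spin frequencies. These parameters are derivatives of the maximal entropy $S$ compatible with the data. Cocco and Monasson [1] approximate $S$ by an easily computed *reference entropy* $S_0$, plus corrections $\Delta S_\Gamma$ attached to clusters $\Gamma$ of spins. Only corrections above a threshold are kept.

Two choices govern the method. The first is the reference: a better $S_0$ makes the corrections smaller and less sensitive to sampling noise. Ref. [1] uses the mean-field entropy $S_{MF}$, but allows any function computable in polynomial time. The second is the *construction rule*: a cluster of $K$ spins is examined only if two of its sub-clusters of size $K-1$ have been selected. A justification of this rule is left open in [1].

We ask how far these choices can be improved. Throughout, the cluster is fixed, correlations tend to zero, and there is no regularization. For a uniform rational frequency $p\neq1/2$, the results are as follows.

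- **Order.** With $S_0=S_{MF}$ and $K\ge4$, the expansion of $\Delta S_\Gamma$ starts at order $\lceil3K/2\rceil$. This corrects the order $2K-1$, and the resulting noise level, given in [1] (Theorem 1).
- **Lower bound.** Assume the Exponential Time Hypothesis. An analytic polynomial-time reference either has a lower order than $S_{MF}$ for infinitely many $K$, or has the same order for all large $K$. In the second case it cannot reduce the leading noise variance by any fixed factor for large even $K$. For references made of diagrams of bounded treewidth, the hypothesis is not needed (Theorem 2).
- **Construction rule.** For correlations decaying exponentially in a generic finite metric, and $p$ outside a finite set, we find the decay rate of every cluster-entropy (Theorem 3). At large separations, every cluster of size $K\ge3$ has three sub-clusters of size $K-1$ with larger entropy in absolute value, and three is optimal (Theorem 4).

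Section II gives the definitions and reviews earlier work. Section III determines the leading diagrams, and Section IV proves the lower bound. Section V treats distant sites and the construction rule. The two longer arguments are in the appendices.

## II. The cluster expansion: definitions and earlier work

### A. Cluster-entropies and diagrams

The spins $\sigma_i\in\{0,1\}$ have frequencies $p_i\in(0,1)$. We set

$$x_i=\frac{\sigma_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad M_{ij}=\langle x_ix_j\rangle,\qquad \kappa_i=\frac{1-2p_i}{\sqrt{p_i(1-p_i)}}.$$

Since $x_i^2=1+\kappa_ix_i$, we have $\langle x_i^3\rangle=\kappa_i$ and $\langle x_i^4\rangle=1+\kappa_i^2$.

For a set $U$ of spins, $S_U$ is the maximal entropy compatible with the data restricted to $U$, and $S_{MF,U}=\frac12\log\det M_U$. The entropy of a cluster $\Gamma$ of size $K$ is

$$\Delta S_\Gamma[S_0]=\sum_{\emptyset\ne U\subseteq\Gamma}(-1)^{K-|U|}\,(S_U-S_{0,U}).\tag{1}$$

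By the inverse function theorem, $S_U$ is jointly analytic in the $p_i$ and $M_{ij}$ near $M=\mathrm{Id}$.

A *diagram* $H$ is a multigraph without loops or isolated sites. If it has $n_{ij}$ links between $i$ and $j$, we write $M^H=\prod_{i<j}M_{ij}^{n_{ij}}$ and $H!=\prod_{i<j}n_{ij}!$. It is *simple* if all $n_{ij}\le1$, *cubic* if all degrees equal three, and *3-edge-connected* if every cut contains at least three links. The term *3-connected* refers to vertex connectivity.

Except in Lemmas 1 and 2, the underlying frequencies are uniform: $p_i=p$ and $\kappa_i=\kappa$. We assume $\kappa^2\ne2$, that is, $p(1-p)\neq1/6$. Every rational $p$ satisfies this condition.

A *network* on $\Gamma$ is a 3-edge-connected diagram with site set $\Gamma$. When $p=1/2$, we also require all its degrees to be even. Counting degrees shows that a network has at least $m_K$ links, where

$$m_K=\lceil3K/2\rceil\quad(p\ne1/2),\qquad m_K=2K\quad(p=1/2).$$

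### B. Earlier work

The small-correlation expansion and its loop resummation are due to Sessak and Monasson [2]. Further resummations and diagrammatic rules appear in [3,4]. Lemma 1 below is the Ising form of the classical two-particle irreducibility of the second Legendre transform [5]. We claim no novelty for that principle, and include a short proof.

The full inverse problem is known to be computationally hard [6]. Those results do not limit what a reference entropy can resum near independent spins, and we know of no earlier bound of this kind. Our reduction adapts methods from the complexity of subgraph counting [7,8].

Shortest networks are a classical subject. The degree bound in Appendix B is known [9]. So is the fact that extra points can shorten a network of odd connectivity (see [10]). The comparison with tours follows Wolsey [11]. To our knowledge, the existence of three removable sites in Lemma 3 is new. For the *direct* Ising problem, stricter construction rules were observed numerically to lose relevant clusters [12].

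## III. Leading diagrams with the mean-field reference

### A. Which diagrams remain

**Lemma 1.** *For $K\ge2$ and small correlations, $\Delta S_\Gamma[S_{MF}]=\sum_Ha_HM^H$, where $H$ ranges over the 3-edge-connected diagrams with site set $\Gamma$. The coefficient $a_H$ vanishes if $p_i=1/2$ at a site of odd degree.*

*Proof.* Put

$$\Phi_U=S_U-\sum_{i\in U}S_{\{i\}}-\tfrac12\log\det M_U,\qquad\Phi_\emptyset=0.$$

Split $\Gamma$ into non-empty parts $A,A'$, and replace the block of $M$ between them by $tX$.

At $t=0$ the maximum-entropy distribution is a product over the two parts. The couplings between the parts vanish, hence so does $\partial_tS_\Gamma$. The Hessian of $-S_\Gamma$ is the inverse of the covariance matrix of the observables. Under the product distribution, the observables $x_ix_j$ with $i\in A$, $j\in A'$ are uncorrelated with every function of a single part. Their own covariance matrix is $M_A\otimes M_{A'}$. Therefore

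$$S_\Gamma=S_A+S_{A'}-\frac{t^2}2\,\mathrm{Tr}\big(M_A^{-1}XM_{A'}^{-1}X^T\big)+O(t^3).$$

The Schur complement formula gives the same expansion for $\frac12\log\det M$. Thus

$$\Phi_\Gamma=\Phi_A+\Phi_{A'}+O(t^3).\tag{2}$$

In particular, setting to zero all correlations involving sites outside $U$ turns $\Phi_\Gamma$ into $\Phi_U$. The sum (1) therefore extracts the monomials of $\Phi_\Gamma$ that involve every site. By (2), each of them has at least three links across every cut.

If $p_i=1/2$, flipping spin $i$ preserves (1) and reverses the sign of all its correlations. This proves the last claim. ∎

To get the exact order we must know that the coefficients do not vanish. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $H$ be 3-edge-connected, with all degrees equal to three or four. Then*

$$a_H=\frac{P_H}{H!}\prod_{\deg i=3}\kappa_i ,$$

*where $P_H$ is a polynomial in the variables $\kappa_i^2$ of the $n_4$ sites of degree four, with constant term $(-2)^{n_4}$. If $H$ is simple and 3-connected, then $P_H=\prod_{\deg i=4}(\kappa_i^2-2)$.*

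For two spins joined by three links this gives $\kappa_1\kappa_2/6$, in agreement with [1,2].

### B. Exact order and sampling noise

Let $Q_K[S_0]$ be the part of degree $m_K$ in the Taylor series of $\Delta S_\Gamma[S_0]$. Let $\mathcal C_K$ be the set of simple 3-connected cubic graphs on $K$ labelled sites. We denote by $g=(g_{ij})_{i<j}$ a family of independent standard Gaussian variables.

**Theorem 1.** *For $K\ge4$, the series of $\Delta S_\Gamma[S_{MF}]$ starts at degree exactly $m_K$. If $K$ is even and $p\ne1/2$, then*

$$Q_K[S_{MF}]=\kappa^K\sum_{H\in\mathcal C_K}M^H.\tag{3}$$

*For empirical data from $B$ independent samples of independent spins with mean $p$, the variable $B^{m_K/2}\Delta S_\Gamma[S_{MF}]$ converges in law to $Q_K[S_{MF}](g)$ as $B\to\infty$.*

*Proof.* Lemma 1 excludes degrees below $m_K$. For $p\ne1/2$, there is a simple 3-connected graph with $K$ sites and $\lceil3K/2\rceil$ links [13]. For $p=1/2$, take a cycle with every link doubled. In both cases Lemma 2 gives a non-zero coefficient. A cubic 3-edge-connected diagram on at least four sites is simple and 3-connected, which gives (3).

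For empirical data, the frequencies differ from $p$ by terms of order $B^{-1/2}$. The products $x_ix_j$ are orthonormal for independent spins, so the variables $\sqrt B\,M_{ij}$ converge jointly to $g$. Analyticity gives the claim for $p\ne1/2$. For $p=1/2$, each site of odd degree contributes an extra factor of order $B^{-1/2}$ to $a_H$, by Lemma 1. Only diagrams with all degrees equal to four then survive at order $B^{-K}$. ∎

We accordingly define the *leading noise variance* of a reference by

$$v_K[S_0]=\mathrm{Var}\;Q_K[S_0](g).$$

For even $K\ge4$ and $p\ne1/2$, we have $v_K[S_{MF}]=\kappa^{2K}|\mathcal C_K|$.

The order $2K-1$ of [1] coincides with $\lceil3K/2\rceil$ for $K=2,3$. The first diagram it overlooks is the tetrahedron,

$$\Delta S_{\{1,2,3,4\}}[S_{MF}]=\kappa^4M_{12}M_{13}M_{14}M_{23}M_{24}M_{34}+\dots$$

Take $p=0.0248$ and $B=10^6$, values used in [1]. The leading noise scale for $K=4$ is $\kappa^4B^{-3}\simeq1.4\times10^{-15}$, whereas the formula of [1] gives $5.8\times10^{-19}$.

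## IV. A lower bound for other reference entropies

### A. Statement

Can another reference remove the cubic diagrams, as $S_{MF}$ removes the loops? The difficulty of counting them does not settle the question. The leading loops are Hamiltonian cycles, which are also hard to count. The determinant sums them cheaply by including walks that revisit sites. We must exclude every resummation of this sort.

A *reference* is a function $S_0$ of the correlations for each number $N$ of spins, invariant under relabelling and analytic near $M=\mathrm{Id}$. We consider two classes.

- $S_0$ is **polynomial-time** if the following holds for some integer $c\ge2$, with $r_N=2^{-N^c}$. On the complex polydisc $|M_{ij}|\le r_N$ ($i\neq j$), it is holomorphic and bounded by $1/r_N$. At real points of this polydisc given with $b$ binary digits, it can be evaluated to within $2^{-b}$ in time $O((N+b)^c)$.
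- $S_0$ has **bounded width** if each homogeneous part of positive degree is a finite linear combination, with coefficients independent of $N$, of sums
$$\sum_{i_1,\dots,i_q=1}^N\ \prod_{\text{links }ab\text{ of }F}(M-\mathrm{Id})_{i_ai_b},\tag{4}$$
where $F$ is a diagram on $q$ sites and the treewidths of all these diagrams have a common bound.

The mean-field entropy belongs to both classes. In (4), its diagrams are cycles.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. It implies the same statement for 3-colouring graphs on $n$ vertices [14].

**Theorem 2.** *Let $S_0$ have bounded width, or let $S_0$ be polynomial-time and assume ETH. Suppose that, for some $K_0\ge4$ and every $K\ge K_0$, the series of $\Delta S_\Gamma[S_0]$ has no term of degree below $m_K$. Then there are constants $w,C$, depending on $S_0$, such that:*

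1. *For $K\ge K_0$, every simple network with $m_K$ links and treewidth above $w$ has the same coefficient in $\Delta S_\Gamma[S_0]$ as in $\Delta S_\Gamma[S_{MF}]$.*
2. *For all large $K$, the series of $\Delta S_\Gamma[S_0]$ starts at degree exactly $m_K$.*
3. *For $p\ne1/2$ and even $K\ge K_0$,*
$$v_K[S_0]\ge\big(1-C^KK^{-K/2}\big)\,v_K[S_{MF}].$$

The exception for small treewidth is natural. A given diagram of treewidth $w$ can be removed by a term (4), which costs $O(N^{w+1})$ operations.

### B. Diagrams of large treewidth cannot be altered

We first prove part 1. Let $R=S_0-S_{MF}$ and $\Delta R_\Gamma=\Delta S_\Gamma[S_{MF}]-\Delta S_\Gamma[S_0]$. Then $R=\sum_\Gamma\Delta R_\Gamma$, and

$$\Delta R_\Gamma\text{ has no term of degree below }m_{|\Gamma|}\text{ when }|\Gamma|\ge K_0.\tag{5}$$

Note that $m_K$ is strictly increasing in $K$.

*Bounded width.* Write the part of $R$ of degree $m_K$ as a combination of sums (4), over non-isomorphic diagrams with non-zero coefficients. Coinciding indices only reduce the number of sites. A diagram $F$ with the most sites therefore produces a monomial that nothing cancels. By (5), $F$ has at most $K$ sites. Hence any monomial of this degree on $K$ sites must itself be one of the diagrams in the combination, and it has bounded treewidth. This is the linear-independence argument of [8].

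*Polynomial time.* Increase $c$ so that $R$ satisfies the definition. Suppose that part 1 fails for every $w$. The grid theorem [15] states that every graph of sufficiently large treewidth has a $k\times k$ grid as a minor. So, for each $k\ge2$, there is a simple network $H$ that has this minor, has $K\ge K_0$ sites and $m=m_K$ links, and has a coefficient $a\ne0$ in $\Delta R_\Gamma$. We fix $H$ and use it to detect $k$-cliques in an arbitrary graph $G$ on $n$ vertices.

*Step 1: cliques as copies of $H$.* Since $H$ is connected, its sites can be partitioned into connected sets $T_{\alpha\beta}$, $1\le\alpha,\beta\le k$, such that sets adjacent in the grid are joined by a link.

For each site $u\in T_{\alpha\beta}$, create a class $V_u$ of spins $(u,y,y')$. If $\alpha=\beta$, then $y=y'$ ranges over the vertices of $G$. Otherwise $(y,y')$ ranges over its ordered edges. The total number of spins satisfies $n\le N\le Kn^2$.

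For each link $uv$ of $H$, join a spin of $V_u$ to a spin of $V_v$ when both of the following conditions hold:

- if $u,v$ lie in the same row of the grid, their entries $y$ agree;
- if $u,v$ lie in the same column, their entries $y'$ agree.

Let $Z$ count the choices of one spin per class that realize all links of $H$. Each row and each column is connected in $H$. Such a choice thus assigns a vertex $y_\alpha$ to each row and a vertex $y'_\beta$ to each column. The diagonal classes force $y_\alpha=y'_\alpha$, and the other classes force these vertices to be pairwise adjacent. Conversely, every ordered $k$-clique gives such a choice. Thus $Z$ is the number of ordered $k$-cliques of $G$.

*Step 2: isolating $Z$.* For a subset $E$ of the links of $H$, let $A_E$ be the adjacency matrix of the joins coming from $E$. Define

$$f(z)=\sum_E(-1)^{m-|E|}R(\mathrm{Id}+zA_E).$$

Insert $R=\sum_\Gamma\Delta R_\Gamma$. There are three kinds of clusters.

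- If $\Gamma$ misses a class $V_u$, its contribution does not depend on whether $E$ contains a given link at $u$. It cancels.
- If $\Gamma$ meets all classes and $|\Gamma|>K$, it contributes $O(z^{m+1})$ by (5).
- If $\Gamma$ has one spin per class, the alternating sum keeps only monomials that use all $m$ links. The only such monomial of degree $m$ is $M^H$.

Hence $f(z)=aZz^m+O(z^{m+1})$.

*Step 3: precision.* Write $r=r_N$. We have $|f|\le2^m/r$ on $|z|\le r$. At $z=r^{m+3}$, Cauchy's estimates give

$$|z^{-m}f(z)-aZ|\le2^{m+1}r.$$

Evaluating $R$ with $b=(m^2+3m+1)N^c$ digits adds an error of at most $2^mr$ to $z^{-m}f(z)$. For large $n$ the total error is below $|a|/4$. We can therefore decide whether $Z=0$ in time $O(N^{c^2})=O(n^{2c^2})$. The implied constant depends on $H$, but the exponent does not depend on $k$.

*Step 4: the contradiction.* Split a graph on $s$ vertices into $k$ nearly equal parts. List the proper 3-colourings of each part, and join compatible colourings of different parts. The resulting graph has at most $k3^{\lceil s/k\rceil}$ vertices, and it has a $k$-clique exactly when the original graph is 3-colourable. We could thus solve 3-colouring in time $O(3^{2c^2s/k})$ for every $k$, contradicting ETH. This proves part 1.

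### C. Almost all leading diagrams have large treewidth

We use two counting results.

- For $\ell=3,4$ and $\ell K$ even, there are $K^{\ell K/2}e^{O(K)}$ labelled simple $\ell$-regular graphs, and the proportion that are $\ell$-connected tends to one [16].
- A proper minor-closed class has at most $K!\,e^{O(K)}$ labelled members on $K$ vertices [17]. This applies to the graphs of treewidth at most $w$.

Consequently, at most a fraction $C^KK^{-K/2}$ of $\mathcal C_K$ has treewidth at most $w$. Likewise, simple 4-connected 4-regular graphs of treewidth above $w$ exist for all large $K$. Part 1 and Lemma 2 now give part 2 when $K$ is even or $p=1/2$.

For $p\ne1/2$ and large odd $K$, take a graph in $\mathcal C_{K+1}$ of treewidth above $w+1$. Every 3-connected graph on more than four vertices has an edge whose contraction leaves a 3-connected simple graph [18]. The contracted graph has $K$ sites and at most $3(K+1)/2-1=m_K$ links, hence exactly $m_K$. Contraction lowers treewidth by at most one, and the coefficient is non-zero by Lemma 2. This completes part 2.

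For part 3, the variables $g^H$, $H\in\mathcal C_K$, are centred and orthonormal. Any other monomial of the same degree omits a link of $H$, so it is orthogonal to $g^H$. Bessel's inequality and part 1 give

$$v_K[S_0]\ge\kappa^{2K}\,\#\{H\in\mathcal C_K:\ \text{treewidth}(H)>w\}.$$

This proves Theorem 2. ∎

## V. Distant sites and the construction rule

### A. Decay with the size of the network

Fix a finite set $\Lambda$ of sites and a metric $d$ with $d_{ik}<d_{ij}+d_{jk}$ for distinct $i,j,k$. For Euclidean distances, this means that no three sites are aligned. We consider data with frequency $p$ and

$$M_{ij}=\exp\big(-\lambda d_{ij}+o(\lambda)\big),\qquad\lambda\to\infty.\tag{6}$$

The form (6) holds, for example, when the positions are dilated by $\lambda$ in a finite-range lattice ferromagnet with positive field. The distances are then measured in the norm given by the inverse correlation length [19].

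The length of a diagram is $d(H)=\sum_{i<j}n_{ij}d_{ij}$. Let $L(\Gamma)$ be the length of the shortest closed tour through $\Gamma$, and $W(\Gamma)$ the length of the shortest network on $\Gamma$. The following facts are proved in Appendix B.

**Lemma 3.**

1. *In a shortest network every degree is three or four.*
2. *For $K\ge2$, $L(\Gamma)\le\big(1-\frac2{3K}\big)W(\Gamma)$.*
3. *For $K\ge3$, at least three sites $v\in\Gamma$ satisfy $W(\Gamma\setminus v)<W(\Gamma)$. If $p=1/2$, all sites do.*

We call $(d,p)$ *non-degenerate* if, on each cluster, the coefficients of the shortest networks are non-zero and have a common sign. There are finitely many diagrams on subsets of $\Lambda$ with degrees three or four. Lemma 2 therefore gives two sufficient conditions.

- The shortest network on each cluster is unique, as it is for generic $d$, and $p$ avoids a finite set depending on $|\Lambda|$.
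- The metric is any of those allowed above, and $p$ equals $1/2$ or is sufficiently close to it, depending on $|\Lambda|$. Indeed, the number of sites of degree three is even, so every coefficient has sign $(-1)^{n_4}=(-1)^K$.

**Theorem 3.** *In the setting (6), for every cluster with $K\ge2$,*

$$\Delta S_\Gamma[0]=(-1)^{K-1}e^{-\lambda L(\Gamma)+o(\lambda)},\qquad\big|\Delta S_\Gamma[S_{MF}]\big|\le e^{-\lambda W(\Gamma)+o(\lambda)}.$$

*The second relation is an equality if $(d,p)$ is non-degenerate.*

*Proof.* The remainder of a convergent Taylor series after degree $m$ is $O(\max_{i\ne j}M_{ij}^{m+1})$. For a large fixed $m$ it is negligible, and finitely many monomials remain. The claims for $S_{MF}$ follow from Lemma 1.

To obtain $\Delta S_\Gamma[0]$, add the monomials of $\frac12\mathrm{Tr}\log M$ with site set $\Gamma$. These are closed walks through $\Gamma$. A walk that revisits a site can be strictly shortened, so the shortest ones are tours. Their coefficients all have sign $(-1)^{K-1}$. They dominate every network by Lemma 3(2). ∎

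The first formula is the contour-length law proposed in [1]. In one dimension, [1] finds that the mean-field reference multiplies the decay rate by $3/2$. Here the factor is $W/L$, which can lie on either side of $3/2$ when $p\ne1/2$. It is $5/3$ for an equilateral triangle. For the ten sites of the Petersen graph, take distance $1$ along edges and $1.9$ otherwise. Then $W=15$ and $L\ge10.9$, since that graph has no Hamiltonian cycle.

Theorem 2 also limits improvements of the decay rate. Let $p\ne1/2$ and $M_{ij}=e^{-\lambda d_{ij}}$, with rationally independent distances, so that distinct monomials decay at distinct rates. Suppose that $K\ge K_0$ and that the shortest network is cubic with treewidth above $w$. Its monomial is still present in $\Delta S_\Gamma[S_0]$. This cluster-entropy therefore decays no faster than $e^{-\lambda W(\Gamma)}$.

### B. Completeness of the construction rule

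The algorithm of [1] keeps all single spins and examines all pairs. An examined cluster is selected if $|\Delta S_\Gamma|\ge\Theta$. We call the sub-clusters of size $K-1$ the *parents* of $\Gamma$. The *$q$-parent rule* examines a cluster of size $K\ge3$ when at least $\min(q,K)$ of its parents have been selected. The rule of [1] is $q=2$.

**Theorem 4.** *In the setting (6), take $S_0=0$, or take $S_0=S_{MF}$ with $(d,p)$ non-degenerate. For all large $\lambda$, simultaneously for all $\Theta>0$, the 2-parent and 3-parent rules select exactly the clusters of size $K\ge2$ with $|\Delta S_\Gamma|\ge\Theta$. If $S_0=0$ or $p=1/2$, this holds for every $q$.*

*For $S_0=S_{MF}$ and any $p\ne1/2$, the conclusion fails for $q=4$ on an open set of four-point configurations in the Euclidean plane.*

*Proof.* By Theorem 3 and Lemma 3(3), for large $\lambda$ each cluster of size $K\ge3$ has three parents with larger $|\Delta S[S_{MF}]|$. If $p=1/2$, all its parents have this property. The same is true for $S_0=0$, since skipping a site strictly shortens a tour. There are finitely many clusters, so one lower bound on $\lambda$ serves for all of them. Induction on $K$ proves the first part.

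For the second part, take an equilateral triangle of side one together with its centre. The tetrahedron has length $3+\sqrt3$. Any other network on these four points has at least seven links. If it is shortest, at most four of its links meet the centre, so its length is at least $3+4/\sqrt3$. The tetrahedron is thus the unique shortest network, and its coefficient is $\kappa^4\neq0$.

A network on the outer triangle has at least five links, hence length at least $5>3+\sqrt3$. For $\Theta=e^{-4.9\lambda}$ and large $\lambda$, the four-spin cluster is above threshold while one of its parents is below it. These strict inequalities persist under small displacements of the points. ∎

## VI. Conclusion and perspectives

At weak correlations, the mean-field reference achieves a lower order than was proposed in [1], and for large clusters this order cannot be improved in the sense of Theorem 2. Almost all of the leading cubic diagrams have large treewidth. Altering such diagrams without producing terms of lower order would give fast algorithms for cliques. For distant sites in a generic metric, the construction rule is complete, although adding a spin to a cluster can increase its entropy by an exponential factor.

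All our limits are taken at fixed cluster size. They do not address convergence of the full series or strong correlations. Theorem 2 does not exclude better references for a restricted family of data. Theorems 3 and 4 exclude aligned sites, which produce ties between networks of different degrees. Extending them to all the sites of a lattice would require control of the resulting cancellations.

## Appendix A: Coefficients of the leading diagrams

We prove Lemma 2.

### 1. Replacing spins by Gaussian variables

For $U\subseteq\Gamma$, let $\pi_U$ be the product measure in which $x_i$ is the standardized spin for $i\in U$, and a standard Gaussian otherwise. Put $\psi_i=(x_i^2-1)/\sqrt2$ at Gaussian sites and $\psi_i=0$ at spin sites. The non-zero observables among $x_i$, $x_ix_j$ ($i<j$) and $\psi_i$ are centred and orthonormal under $\pi_U$.

Let $I_U$ be the minimal relative entropy with respect to $\pi_U$ under the constraints

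$$\langle x_i\rangle=\langle\psi_i\rangle=0,\qquad\langle x_ix_j\rangle=M_{ij}.$$

By the chain rule, the relative entropy is that of the spin marginal plus the average conditional relative entropy of the other variables. The residual of their linear regression on the spins has a prescribed covariance, the Schur complement of $M_U$. The conditional term is therefore at least $-\frac12\log(\det M/\det M_U)$. Equality holds when the residual is Gaussian and independent of the spins. Hence

$$-I_U=\Phi_U+\tfrac12\log\det M,\qquad\Delta S_\Gamma[S_{MF}]=\sum_{U\subseteq\Gamma}(-1)^{K-|U|}(-I_U).\tag{A1}$$

### 2. Expansion in trees

Near the origin, $I_U$ is the Legendre transform of the cumulant generating function of the observables. The two Hessians are inverse to each other, and equal the identity at the origin. Repeated differentiation of this relation gives the usual tree formula. It expresses $H!$ times the coefficient of $M^H$ in $-I_U$ as a sum over labelled trees, with the following rules.

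- The leaves correspond to the links of $H$, with parallel links distinguished. The tree edge at the leaf of a link $ij$ has label $x_ix_j$.
- Each inner edge is labelled by an arbitrary observable and contributes a factor $-1$.
- Each inner node has degree at least three. It contributes the joint cumulant, under $\pi_U$, of the labels of its edges.

Expand each cumulant in moments. This partitions the edges at each node into blocks. A *term* consists of a tree, a labelling and these partitions.

Since $\pi_U$ is a product measure, the value of a term is a number independent of $U$, times $\prod_i\omega_i$. Here $\omega_i$ is the product, over all blocks, of the expectation of the factors involving site $i$. It depends on $U$ only through the type of $i$. The alternating sum (A1) thus replaces $\prod_i\omega_i$ by

$$\prod_iD_i,\qquad D_i=\omega_i^{\rm spin}-\omega_i^{\rm Gauss}.$$

### 3. Terms that survive

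Split each node into its blocks, and keep the edges whose label involves $i$. They form a forest $F_i$.

If a block has degree one in $F_i$, both values of $\omega_i$ vanish. The same is true if a block of degree two joins $x_i$ to $\psi_i$. We discard these terms. The ends of $F_i$ are then exactly the $\deg i$ leaves involving $i$, and every unbranched path starting at a leaf carries $x_i$.

If $F_i$ is disconnected, it consists of two paths, because $\deg i\le4$. Both values of $\omega_i$ are then one, so $D_i=0$. We may thus assume that every $F_i$ is connected. There are four possibilities.

| $\deg i$ | Shape of $F_i$ | $D_i$ |
|---|---|---|
| 3 | one branch point | $\kappa_i$ |
| 4 | one branch point | $\kappa_i^2-2$ |
| 4 | two branch points, joined by a path carrying $x_i$ | $\kappa_i^2$ |
| 4 | two branch points, joined by a path carrying $\psi_i$ | $-2$ |

This proves the polynomial form of $a_H$.

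Consider the tree with a single inner node. Connectedness of $F_i$ puts all links at $i$ in one block. Since $H$ is connected, there is only one block. This term contributes $\prod_{\deg i=4}(\kappa_i^2-2)$ to $P_H$. It remains to exclude the other trees in the two cases of the lemma.

### 4. Trees with an inner edge

An inner edge $e$ divides the links of $H$ into classes $E_1,E_2$, each containing at least two links. Call a site *shared* if it meets both classes. Since $F_i$ is connected, each shared site occurs in the label of $e$. There are therefore at most two shared sites.

Suppose that $H$ is simple and 3-connected. Each class touches at least three sites, hence at least one unshared site. Removing the shared sites then disconnects $H$, a contradiction.

Now let $H$ be general, and consider a term contributing to the constant coefficient of $P_H$. The third row of the table cannot occur.

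Suppose that a shared site $i$ has two links in each class. Then $e$ lies between the branch points of $F_i$, so its label is $\psi_i$. Thus $i$ is the only shared site. The other sites touched by $E_1$ are joined to the rest of $H$ by just two links, a contradiction.

Every shared site therefore has exactly one link in one class and a strict majority of its links in the other. Assign each site of $H$ to its majority class. A link between the two resulting groups is the minority link of a shared site, so there are at most two such links. By 3-edge-connectivity one group is empty, say that of $E_1$. Every link of $E_1$ is then a minority link at both of its ends. With at most two shared sites this forces $|E_1|\le1$, again a contradiction.

In both cases only the single-node tree contributes. ∎

## Appendix B: Shortest networks

We prove Lemma 3. Let $H$ be a shortest network on $\Gamma$.

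### 1. Degrees

*Splitting off* two links $va,vc$ means replacing them by $ac$, or deleting both if $a=c$. This strictly reduces length and preserves the parity of all degrees.

Mader's theorem [20] concerns a vertex $v$ of a connected multigraph, of degree at least four and incident to no bridge. It states that some pair of links at $v$ can be split off without changing the edge-connectivity between any two other vertices.

If $\deg v\ge5$, this operation leaves a shorter network, since $v$ keeps degree at least three. This proves part 1.

### 2. Comparison with tours

Let $\nu(t)$ be the number of components obtained by joining sites at distance at most $t$. A minimum spanning tree has length $\int_0^\infty(\nu(t)-1)\,dt$.

Whenever $\nu(t)\ge2$, the network $H$ has at least $3\nu(t)/2$ links between different components, and all are longer than $t$. Since $\nu-1\le(1-1/K)\nu$, the tree has length at most $\frac23(1-1/K)\,d(H)$.

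Let $T$ be the set of sites of odd degree in the tree. We use the theorem of Edmonds and Johnson [21]. If weights $y_{ij}\ge0$ give total weight at least one to every cut, then some set of links, with odd degree exactly at $T$, has length at most $\sum y_{ij}d_{ij}$. Take $y_{ij}=n_{ij}/3$.

Adding these links to the tree gives a connected Eulerian multigraph. Shortcutting an Euler circuit gives a tour of length at most $(1-\frac2{3K})\,d(H)$. This proves part 2.

### 3. Three removable sites

Let $K\ge3$, and call $v$ *removable* if $W(\Gamma\setminus v)<W(\Gamma)$.

A site of degree four is removable: apply Mader's theorem, then split off its two remaining links. This settles the case $p=1/2$. From now on, $p\ne1/2$.

A cut is *tight* if it has exactly three links, and *trivial* if one side is a single site. A link is *free* if it lies in no non-trivial tight cut.

**Criterion.** *Let $vb$ be a free link. If $\deg b=4$, or if $b$ has another link $bb'$ with $d_{bb'}\le d_{vb}$, then $v$ is removable.*

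We may assume $\deg v=3$. Delete $vb$ and split off the two other links $va,vc$. If $\deg b=3$, also add a copy of $bb'$. In that case $b'\ne v$, since otherwise at most two links would leave $\{v,b\}$. The total length strictly decreases.

Extend a cut of the new diagram to a cut of $H$ by placing $v$ on the side of $a$. Before the copy of $bb'$ is added, the two cuts have the same size, except that one link is lost if $vb$ crosses. The size can thus fall below three only for a tight cut containing $vb$. That cut is trivial. Its single site is not $v$, so it is $b$, and $\deg b=3$. The added link repairs this cut. This proves the criterion.

We also need the standard fact that tight cuts do not cross. Let $\partial(X)$ count the links leaving $X$. Suppose that $\partial(X)=\partial(Y)=3$ and that $X,Y$ divide $\Gamma$ into four non-empty parts. The inequalities

$$\partial(X\cap Y)+\partial(X\cup Y)\le6,\qquad\partial(X\setminus Y)+\partial(Y\setminus X)\le6$$

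force $\partial(X\cap Y)=\partial(X\setminus Y)=3$. Then $\partial(X)$ is even, a contradiction.

*Case 1: there is a non-trivial tight cut.* Each of its sides contains a set $X$ that is minimal among the sides of non-trivial tight cuts. Every link inside $X$ is free. Otherwise, by non-crossing, a side of another non-trivial tight cut would lie strictly inside $X$.

The set $X$ contains a link, since it has at least two sites and only three links leave it. Moreover, a site $b\in X$ of degree three has at least two links inside $X$, since otherwise $\partial(X\setminus b)\le2$. The criterion therefore applies to both ends of a longest link inside $X$. The two sides of the original cut give four removable sites.

*Case 2: all tight cuts are trivial.* Every link is free. If some site has degree four, then it and all its neighbours are removable. It has at least two distinct neighbours, because $K\ge3$, $H$ is connected and no degree exceeds four. This gives three removable sites.

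Otherwise $H$ is simple and cubic, with $K\ge4$. At each site, the far ends of its two longest links are removable by the criterion. Each removable site is counted at most three times in this way. Their number is thus at least $2K/3>2$. ∎
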